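\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\We}{\mathcal{W}^2_{2,\varepsilon}}
\newcommand{\En}{\mathcal{E}_\varepsilon}
\newcommand{\Jn}{\mathcal{J}_\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ps}{\mathcal{P}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{The Price of Global Counterfactuals:\\ Sharp Gluing Bounds for Entropic Causal Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

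\begin{document}
\maketitle

\begin{abstract}
The entropic Dirichlet energy of a causal sheaf chooses a separate coupling on every edge, whereas a counterfactual is one joint law for all nodes. We ask how much more the best joint law can cost on an arbitrary graph. Without regularization the ratio is unbounded, even for identity mechanisms in the plane. We determine it, up to universal constants, at every noise level $\eps>0$. For $\sigma$-sub-Gaussian marginals of radius $R\le\infty$ in $\R^d$, $d\ge2$, the worst ratio is $1+\sigma^2/\eps$ for arbitrary mechanisms. For rigid mechanisms without rotational holonomy it is
\[
1+\min\big\{\sigma^2/\eps,\ \sigma\sqrt{d/\eps},\ R/\sqrt{\eps}\big\}.
\]
In particular, any finite family of measures on a ball of radius $R$ has a single coupling that is within a factor $O(1+R/\sqrt\eps)$ of entropic optimal transport for every pair, regardless of the dimension and the number of measures. This coupling runs one diffusion sampler per node and draws its transitions from shared Poisson processes. Matching lower bounds come from error-correcting codes. Finally, we show that sub-Gaussian tails are the exact threshold: for any heavier tail class, the ratio is infinite at every noise level.
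\end{abstract}

\section{Introduction and Motivating Example}

Generative causal models are fitted one mechanism at a time and then queried as a whole. \citet{wu2026} study the passage from local to global by placing a probability measure at each node of a causal graph and summing entropic transport costs over the edges. They propose that entropic noise resolves the conflicts between mechanisms. Their energy, however, depends only on the marginals. It pairs individuals across each edge in whichever way suits that edge, and these pairings need not come from any common population.

Consider the graph with paths $A\to B\to C$ and $A\to C$. Let the first two mechanisms be the identity, let the third be $x\mapsto -x$, and let every marginal be uniform on $\{-R,R\}$. Each edge can be satisfied exactly, so the energy is at most $3\eps\log2$. Yet every triple $(X_A,X_B,X_C)$ violates some edge and pays at least $4R^2$. A joint law therefore costs more than the energy reports, by a factor of order $R^2/\eps$.

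A gap persists when all mechanisms are the identity. Around a cycle of $n$ nodes, let a pair of antipodal atoms on a circle of radius $R$ make half a turn. The energy is at most $\pi^2R^2/n+n\eps\log 2$. An individual who follows the rotation returns as the opposite atom, so every joint law pays at least $R^2$. For $n\approx R/\sqrt\eps$ the ratio is of order $R/\sqrt\eps$.

These examples use one cycle and two atoms. \emph{Can a large graph with complicated, high-dimensional marginals do worse, or does entropic noise control the cost of gluing uniformly?}

We prove that on bounded state spaces both examples are extremal up to constants, among all graphs and in all dimensions. The first is the worst case for arbitrary mechanisms and the second for identity mechanisms, so holonomy squares the price of a global counterfactual. For sub-Gaussian marginals the dimension enters, and Theorem~\ref{thm:main} gives the sharp dependence on all parameters. Beyond sub-Gaussian tails, entropic noise gives no uniform control (Theorem~\ref{thm:tails}).

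\section{Related Work}

\textbf{Causal Sheaves and Measure-Valued Maps.}
We take the sheaf and its energy from \citet{wu2026}, and use none of their theorems. That consistent edge laws may fail to extend to a joint law goes back to \citet{vorobev1962}. For unregularized Dirichlet energies, \citet{lavenant2019,lavenant2024} distinguishes a local Eulerian energy from a global Lagrangian one. Our rotating atoms are a discrete form of the square-root example that separates them. \citet{naepels2026} select joint laws by multi-marginal transport with a graph cost and one joint entropy penalty. Our penalty is edgewise, as in the sheaf energy.

\textbf{Simultaneous Couplings.}
Any number of measures can be coupled within a factor $2$ of total variation for every pair \citep{kleinberg2002,angel2019}. The closest work to ours is that of \citet{li2019}, who study the same question for transport costs. For the squared Euclidean cost on $\R^d$, $d\ge2$, they prove that no finite factor exists (their Proposition~7). On a finite subset of aspect ratio $\gamma$ they obtain the factor $28.66\sqrt d\,\gamma\log(1+\gamma/\sqrt d)$ (their Proposition~8). In Theorem~\ref{thm:diffusion}, $R/\sqrt\eps$ plays the role of $\gamma$, the state space is continuous, and neither the dimension nor a logarithm appears. We borrow their idea of revealing a sample in stages through shared Poisson processes \citep[see also][]{li2018}, and Lemma~\ref{lem:ball} adapts their construction with balls. We know of no earlier sharp bounds for the entropic cost.

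\textbf{Diffusions, Information and Codes.}
We use stochastic localization \citep{eldan2013} in its Gaussian-channel form \citep{elalaoui2022}. \citet{theis2022} combine diffusions with Poisson sampling for data compression, and \citet{liu2026} bounds entropic transport by rate--distortion integrals. The main new estimate here charges the disagreement of two samplers to the mutual information in the entropic cost, with no loss in the number of scales. Our lower bound is inspired by the quotients by linear codes that \citet{khot2006} use to obstruct embeddings into $L_1$.

\section{Mathematical Preliminaries}

Logarithms are natural, $C$ denotes a universal constant, and $\asymp$ denotes equality up to universal constant factors.

\subsection{Entropic Transport}
Fix $\eps>0$. For random vectors in $\R^d$ and laws $\mu,\nu\in\Ps(\R^d)$, put
\[
c_\eps(X,X')=\Ex|X-X'|^2+\eps I(X;X'),\qquad
\We(\mu,\nu)=\min_{X\sim\mu,\,X'\sim\nu}c_\eps(X,X'),
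\]
where $I$ is mutual information. This is the entropic cost relative to $\mu\otimes\nu$, without debiasing.

The joint laws with finitely many prescribed marginals form a weakly compact set, on which $c_\eps$ and $\Ex|X-X'|^2$ are lower semicontinuous. Hence the minimum above is attained. For the same reason, when we construct a joint law satisfying upper bounds on these quantities, we may discard additive errors that tend to zero.

\subsection{Regularity Assumptions}
\begin{assumption}\label{ass:class}
The parameters satisfy $0<\sigma<\infty$ and $\sigma\le R\le\infty$. Each marginal is the law of a vector $X\in\R^d$ with mean $m$ such that $|X-m|\le R$ almost surely and
\[
\Ex e^{\langle\xi,X-m\rangle}\le e^{\sigma^2|\xi|^2/2}\qquad\text{for all }\xi\in\R^d.
\]
\end{assumption}
The case $R=\infty$ allows all $\sigma$-sub-Gaussian laws. By Hoeffding's lemma, the case $\sigma=R$ allows all laws of radius $R$.

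\subsection{Information and the Gaussian Channel}
For $X\sim\mu\in\Ps(\R^d)$ and an independent standard Brownian motion $B$, put
\[
\mathsf I_\mu(t)=I(X;tX+B_t),\qquad
\mmse_\mu(t)=\Ex\big|X-\Ex[X\mid tX+B_t]\big|^2 .
\]
The value $tX+B_t$ is a sufficient statistic for the path up to time $t$, so $\mmse_\mu$ is nonincreasing. We use the identity of \citet{duncan1970} and \citet{guo2005}:
\begin{equation}\label{eq:immse}
\int_0^T\mmse_\mu(t)\,dt=2\,\mathsf I_\mu(T).
\end{equation}
The next two elementary lemmas are proved in Appendix~\ref{app}. The first is the standard transport form of sub-Gaussianity \citep[cf.][]{bobkov1999}.

\begin{lemma}[Information Controls Conditional Means]\label{lem:mean}
If the law of $X$ satisfies Assumption~\ref{ass:class}, then $\Ex|\Ex[X\mid Z]-m|^2\le2\sigma^2I(X;Z)$ for every random vector $Z$.
\end{lemma}

\begin{lemma}[Couplings Control the Channel]\label{lem:channel}
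Let $X\sim\mu$ and $X'\sim\nu$ be coupled, with $D=\Ex|X-X'|^2$ and $I=I(X;X')$. Let $\bar\mu=(\mu+\nu)/2$. Then
\[
\mathsf I_\mu(T)\le I+\tfrac12TD,\qquad \mathsf I_{\bar\mu}(T)\le I+TD.
\]
\end{lemma}

\section{The Entropic Causal Sheaf and Its Gluing Ratio}

\subsection{Local and Global Energies}
Let $(\V,E)$ be a finite directed acyclic graph with weights $\omega_{uv}>0$ and Borel mechanisms $\Phi_{uv}:\R^d\to\R^d$. Let $\bmu=(\mu_v)_{v\in\V}$ be marginals such that all $\mu_v$ and $\Phi_{uv\#}\mu_u$ lie in $\Ps(\R^d)$. The Entropic Causal Dirichlet Energy of \citet{wu2026} is
\[
\En(\bmu)=\sum_{(u,v)\in E}\omega_{uv}\,\We(\Phi_{uv\#}\mu_u,\mu_v).
\]

\begin{definition}[Global Counterfactual Energy]
A \emph{global counterfactual} for $\bmu$ is a joint law of $(X_v)_{v\in\V}$ with $X_v\sim\mu_v$. Taking the infimum over these laws, define
\[
\Jn(\bmu)=\inf\sum_{(u,v)\in E}\omega_{uv}\,c_\eps(\Phi_{uv}(X_u),X_v)\ \ge\ \En(\bmu).
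\]
\end{definition}

Call the mechanisms \emph{flat} if $\Phi_{uv}(x)=Q_vQ_u^\top x+b_{uv}$ for orthogonal matrices $Q_v$ and arbitrary vectors $b_{uv}$. The shifts may conflict around cycles, as they do in the planar experiment of \citet{wu2026}. For flat mechanisms, put $m_v=\Ex X_v$ and $\bar X_v=Q_v^\top(X_v-m_v)$. Then
\begin{equation}\label{eq:center}
c_\eps(\Phi_{uv}(X_u),X_v)=|\Phi_{uv}(m_u)-m_v|^2+c_\eps(\bar X_u,\bar X_v).
\end{equation}
The first term does not depend on the coupling. Thus a bound $\Jn\le\kappa\En$ with $\kappa\ge1$ for identity mechanisms and centered marginals extends to all flat mechanisms.

\begin{definition}[Gluing Ratio]
Let $\kappa_\eps(d,\sigma,R)$ be the least constant such that $\Jn\le\kappa_\eps\En$ for all graphs, weights and mechanisms, and all marginals satisfying Assumption~\ref{ass:class}. Define $\kappa^\flat_\eps(d,\sigma,R)$ in the same way for flat mechanisms.
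\end{definition}

\subsection{The Sharp Gluing Law}

\begin{lemma}[Independent Coupling]\label{lem:indep}
Under Assumption~\ref{ass:class}, independent $X_v\sim\mu_v$ satisfy, on every edge,
\[
c_\eps(\Phi_{uv}(X_u),X_v)\le(5+6\sigma^2/\eps)\,\We(\Phi_{uv\#}\mu_u,\mu_v).
\]
\end{lemma}
\begin{proof}
Let $(Z,X)$ be an optimal coupling of $\Phi_{uv\#}\mu_u$ and $\mu_v$, with $D=\Ex|Z-X|^2$ and $I=I(Z;X)$. Since $\Ex|X-\Ex[X\mid Z]|^2\le D$, Lemma~\ref{lem:mean} gives $\Ex|X-m_v|^2\le D+2\sigma^2I$. The independent coupling has zero information, and its transport cost is
\[
\Ex|Z-m_v|^2+\Ex|X-m_v|^2\le2D+3\,\Ex|X-m_v|^2\le5D+6\sigma^2I. \qedhere
\]
\end{proof}

\begin{theorem}[The Price of Global Counterfactuals]\label{thm:main}
For all $\eps>0$, $d\ge2$ and $\sigma,R$ as in Assumption~\ref{ass:class},
\[
\kappa_\eps(d,\sigma,R)\asymp1+\frac{\sigma^2}{\eps},\qquad
\kappa_\eps^\flat(d,\sigma,R)\asymp1+\min\Big\{\frac{\sigma^2}{\eps},\ \sigma\sqrt{\frac d\eps},\ \frac R{\sqrt\eps}\Big\}.
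\]
In both upper bounds, one joint law achieves the factor on every edge simultaneously.
\end{theorem}
\begin{proof}
Both ratios are at least $1$. The upper bound for $\kappa_\eps$ is Lemma~\ref{lem:indep}. The lower bound is the three-node example of the introduction, with atoms $\pm\sigma e_1$. For $\kappa_\eps^\flat$, apply \eqref{eq:center} and then the best of Lemma~\ref{lem:indep}, Theorem~\ref{thm:diffusion} and Theorem~\ref{thm:subgaussian}. The matching lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\textbf{Significance for Counterfactuals:} Put $\varrho=\min\{\sigma\sqrt d,R\}$. For $\eps\ge\sigma^2$, gluing costs a constant factor. For $\sigma^4/\varrho^2\le\eps\le\sigma^2$, no method has a better worst-case order than sampling the nodes independently, even when the mechanisms are flat. Below $\sigma^4/\varrho^2$, flatness matters: the ratio grows as $\eps^{-1/2}$ instead of $\eps^{-1}$.

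\section{The Sequential Coupling Lemma and the Diffusion Coupling}

\subsection{Coupling Noisy Observations}
Fix channels $q_j(y\mid x)$, $1\le j\le n$, given as densities with respect to $\sigma$-finite measures on standard Borel spaces $\mathcal Y_j$. In the \emph{model} of node $v$, we have $X_v\sim\mu_v$, and the observations $Y^v_j\sim q_j(\cdot\mid X_v)$ are independent given $X_v$. Let $p^v_j$ be the density of the history $Y^v_{1:j}$. Let $f^v_j(\cdot\mid y)$ be the conditional density of $Y^v_j$ given $Y^v_{1:j-1}=y$.

Algorithm~\ref{alg} couples all of these models. It does not use the edges of the graph.

\begin{algorithm}[ht]
\caption{Sequential Coupling from a Shared Seed}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=1$ \TO $n$}
\STATE Draw a fresh Poisson process $\Pi_j$ on $\mathcal Y_j\times(0,\infty)^2$ with product intensity.
\FOR{each node $v$}
\STATE Among the points $(z,h,s)\in\Pi_j$ with $h<f^v_j(z\mid Y^v_{1:j-1})$, take the one with least $s$.
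\STATE Set $Y^v_j=z$.
\ENDFOR
\ENDFOR
\STATE Independently for each $v$, draw $X_v$ from its posterior given $Y^v_{1:n}$.
\end{algorithmic}
\end{algorithm}

Let $\tau=\tau_{uv}$ be the first index $j$ with $Y_j^u\ne Y_j^v$, and put $\tau=n+1$ if there is none. For densities $p,p'$, define
\[
H_\eta(p,p')=\int\big((1-\eta)p-p'\big)_+ .
\]
This is a form of the hockey-stick divergence, and $H_0$ is total variation. It is jointly convex and does not increase under marginalization. In particular, for any coupling $(X,X')$ of $\mu_u$ and $\mu_v$,
\begin{equation}\label{eq:convex}
H_\eta(p^u_j,p^v_j)\le\Ex\,H_\eta\Big(\bigotimes_{i\le j}q_i(\cdot\mid X),\ \bigotimes_{i\le j}q_i(\cdot\mid X')\Big).
\end{equation}

\begin{lemma}[Sequential Coupling]\label{lem:seq}
In Algorithm~\ref{alg}, each $(X_v,Y^v_{1:n})$ has the law of its model, and $I(X_u;X_v)\le I(X_u;Y^u_{1:n})$ for $u\ne v$. For $j\le n$, $\eta\in[0,\frac12]$ and any measurable $\phi=\phi(Y^u_{1:j-1},X_u)$ with values in $[0,M]$,
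\begin{equation}\label{eq:seq}
\Ex[\phi;\ \tau=j]\le4\eta\,\Ex\phi+2M\big(H_\eta(p_j^u,p_j^v)+H_\eta(p_j^v,p_j^u)\big).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: One selection.} The earliest Poisson point under the graph of a probability density $f$ is uniform under that graph, so the selected value $z$ has density $f$. By induction, each node has the law of its model. Moreover, the conditional law of $X_u$ given $\Pi_1,\dots,\Pi_j$ is its posterior given $Y^u_{1:j}$. The last line of the algorithm makes $X_u\to Y^u_{1:n}\to X_v$ a Markov chain, which gives the information bound.

Now take two densities $f,f'$ and put $\delta=H_0(f,f')$. The region under $f\vee f'$ has area $1+\delta$. If its earliest point lies under $f\wedge f'$, both densities select that point. Hence, on the event that the selections differ, the selection of $f$ has density at most
\[
f-\frac{f\wedge f'}{1+\delta}\le(f-f')_++\delta f .
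\]
Put $\Delta=H_{2\eta}(f,f')$. We have $(f-f')_+\le2\eta f+((1-2\eta)f-f')_+$, and so $\delta\le2\eta+\Delta$. Therefore, for $0\le\bar\phi\le M$,
\begin{equation}\label{eq:one}
\int\bar\phi\,\big[(f-f')_++\delta f\big]\le4\eta\int\bar\phi f+2M\Delta .
\end{equation}

\textbf{Step 2: Averaging over the past.} Write $p=p^u_{j-1}$ and $p'=p^v_{j-1}$. On $\{\tau\ge j\}$, the common history $y$ has a sub-probability density $r\le p\wedge p'$. Apply \eqref{eq:one} with
\[
f=f^u_j(\cdot\mid y),\qquad f'=f^v_j(\cdot\mid y),\qquad \bar\phi(z)=\Ex[\phi\mid Y^u_{1:j}=(y,z)].
\]
Integrate against $r$, using $r\le p$ in the first term and $r\le p'$ in the second. This gives
\[
\Ex[\phi;\tau=j]\le4\eta\,\Ex\phi+2M\iint\big((1-2\eta)p'f-p'f'\big)_+ .
\]
Since $1-2\eta\le(1-\eta)^2$,
\[
(1-2\eta)p'f-p'f'\le(1-\eta)f\,\big[(1-\eta)p'-p\big]+\big[(1-\eta)pf-p'f'\big].
\]
The double integral is thus at most $H_\eta(p',p)+H_\eta(p_j^u,p_j^v)$. Finally, $H_\eta(p',p)\le H_\eta(p_j^v,p_j^u)$ by marginalization.
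\end{proof}

\subsection{A Dimension-Free Bound}
We now observe each sample through a Gaussian channel at dyadic times. The parameter $\eta$ splits the disagreement probability into two parts. One is paid for by information and the other by transport, and both are summable over scales.

\begin{theorem}[Diffusion Coupling]\label{thm:diffusion}
Any finite family of probability measures $\mu_v$ on the ball $\{|x|\le R\}\subset\R^d$ has a joint law such that, for all $u\ne v$,
\[
c_\eps(X_u,X_v)\le233\max\{1,R/\sqrt\eps\}\ \We(\mu_u,\mu_v).
\]
\end{theorem}
\begin{proof}
Enlarging $R$ if necessary, assume $R\ge\sqrt\eps$. Put
\[
\lambda=R\sqrt\eps,\qquad T=\frac1{2\lambda},\qquad t_0=0,\qquad t_j=2^{j-n}T\quad(1\le j\le n).
\]
Run Algorithm~\ref{alg}, where $q_j(\cdot\mid x)$ is the law of the increment of $tx+B_t$ over $[t_{j-1},t_j]$. Fix $u\neq v$ and an optimal coupling $(X,X')$ for $\We(\mu_u,\mu_v)$. Write $D=\Ex|X-X'|^2$, $I=I(X;X')$ and $\bar\mu=(\mu_u+\mu_v)/2$.

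\textbf{Step 1: Splitting at the first disagreement.} Let $a_j(y)$ be the posterior mean, under the prior $\bar\mu$, given the history $y$ of length $j$. For $w\in\{u,v\}$ put $\phi^w_j=|X_w-a_j(Y^w_{1:j})|^2$. Then
\[
0\le\phi^w_j\le4R^2,\qquad \Ex\phi^u_j+\Ex\phi^v_j=2\,\mmse_{\bar\mu}(t_j).
\]
On $\{\tau=j\}$ the two histories of length $j-1$ coincide, so $|X_u-X_v|^2\le2\phi^u_{j-1}+2\phi^v_{j-1}$.

Take $\eta_j=\lambda t_j\le\frac12$, and let $h_j$ be the larger of $H_{\eta_j}(p_j^u,p_j^v)$ and $H_{\eta_j}(p_j^v,p_j^u)$. For $2\le j\le n$, apply \eqref{eq:seq} to both nodes with $M=4R^2$:
\[
\Ex\big[|X_u-X_v|^2;\tau=j\big]\le16\lambda t_j\,\mmse_{\bar\mu}(t_{j-1})+64R^2h_j .
\]
The event $\tau=n+1$ contributes at most $4\,\mmse_{\bar\mu}(T)$. The event $\tau=1$ contributes at most $16R^2H_0(p_1^u,p_1^v)$, by \eqref{eq:seq} with $\eta=0$ and $\phi=1$. This is $o(1)$ as $n\to\infty$, because $t_1\to0$.

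\textbf{Step 2: The terms paid for by information.} Monotonicity gives
\[
t_j\,\mmse_{\bar\mu}(t_{j-1})\le4\int_{t_{j-1}/2}^{t_{j-1}}\mmse_{\bar\mu}\quad(j\ge2),\qquad
\mmse_{\bar\mu}(T)\le2\lambda\int_0^T\mmse_{\bar\mu}.
\]
The intervals on the left are disjoint. By \eqref{eq:immse} and Lemma~\ref{lem:channel}, all the terms containing $\mmse_{\bar\mu}$ therefore sum to at most
\[
72\lambda\int_0^T\mmse_{\bar\mu}=144\lambda\,\mathsf I_{\bar\mu}(T)\le144\lambda I+72D .
\]

\textbf{Step 3: The terms paid for by transport.} Fix $x,x'$ and put $\ell=|x-x'|$. The two Gaussian histories of length $j$ have likelihood ratio $e^{-sg-s^2/2}$, where $s=\sqrt{t_j}\,\ell$ and $g$ is standard normal under the first law. Since $e^z\ge1+z$, their divergence $H_{\eta_j}$, in either order, is
\[
\Ex\big(1-\eta_j-e^{-sg-s^2/2}\big)_+\le\tfrac12t_j\ell^2+\Ex\big(\sqrt{t_j}\,\ell g-\lambda t_j\big)_+ .
\]
For every $b\ge0$, summing a geometric series gives
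\[
\sum_j\big(\sqrt{t_j}\,b-\lambda t_j\big)_+\le b\sum_{j:\,\sqrt{t_j}<b/\lambda}\sqrt{t_j}\le\frac{4b^2}{\lambda}.
\]
Take $b=\ell g_+$, and use $\Ex g_+^2=\frac12$ and $\sum_jt_j\le2T$. Averaging over $(X,X')$ by \eqref{eq:convex}, we obtain
\[
\sum_jh_j\le\Big(T+\frac2\lambda\Big)D=\frac{5D}{2\lambda}.
\]

\textbf{Step 4: Conclusion.} The preceding steps and Lemmas~\ref{lem:seq} and~\ref{lem:channel} give
\[
\Ex|X_u-X_v|^2\le144\lambda I+72D+\frac{160R^2D}{\lambda}+o(1),\qquad
I(X_u;X_v)\le\mathsf I_{\mu_u}(T)\le I+\frac D{4\lambda}.
\]
With $\lambda=R\sqrt\eps$ and $R\ge\sqrt\eps$, this yields $c_\eps(X_u,X_v)\le233\,(R/\sqrt\eps)(D+\eps I)+o(1)$. The joint law does not depend on the chosen pair, and compactness removes the error.
\end{proof}

The theorem extends to nonlinear mechanisms with trivial holonomy.

\begin{corollary}[Nonlinear Mechanisms]\label{cor:manifold}
Let $K\subset\{|x|\le R\}$ be compact. Suppose that each node has a metric state space $\mathcal M_v$ and a bijection $\Psi_v:K\to\mathcal M_v$, with $\Psi_v$ and $\Psi_v^{-1}$ both $\Lambda$-Lipschitz, $\Lambda\ge1$. Let $\Phi_{uv}=\Psi_v\circ\Psi_u^{-1}$, and define the energies using squared distances in the $\mathcal M_v$. Then
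\[
\Jn\le233\Lambda^4\max\{1,R/\sqrt\eps\}\,\En
\]
on every graph and for all marginals.
\end{corollary}
\begin{proof}
Put $Z_v=\Psi_v^{-1}(X_v)$. Bijections preserve mutual information, so the cost of an edge lies between $\Lambda^{-2}c_\eps(Z_u,Z_v)$ and $\Lambda^2c_\eps(Z_u,Z_v)$. Apply Theorem~\ref{thm:diffusion} to the laws of the $Z_v$.
\end{proof}

Compact Riemannian manifolds have bi-Lipschitz Euclidean embeddings. The corollary thus covers the state spaces and mechanisms of \citet{wu2026} whenever the mechanisms compose to the identity around every undirected cycle.

\section{Unbounded Marginals: Compression and the Ball Coupling}

For unbounded marginals we first compress each law, which controls the information term. We then couple the compressed laws for the transport cost alone, using a channel that reports nothing about points near the origin.

\begin{lemma}[Ball Coupling]\label{lem:ball}
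Any finite family $\nu_v\in\Ps(\R^d)$, $d\ge2$, has a joint law $(Z_v)$ such that, for all $u,v$,
\[
\Ex|Z_u-Z_v|^2\le C\sqrt d\ \W(\nu_u,\nu_v)\,\big(\Ex|Z_u|^2+\Ex|Z_v|^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Define a channel at scale $s$ as follows. On input $z$, with probability $\min\{1,(|z|/s-1)_+\}$ it returns a uniform point of the ball $B(z,s)$. Otherwise it returns a symbol $\star$. If inputs $z,z'$ produce the same output, then $|z-z'|\le4s$.

Let $V_d$ be the volume of the unit ball. Translating this ball by $w$ uncovers volume at most $|w|V_{d-1}$, and
\[
\frac{V_d}{V_{d-1}}=\int_{-1}^1(1-t^2)^{(d-1)/2}dt\ge\frac2{\sqrt d}\Big(1-\frac1d\Big)^{(d-1)/2}\ge\frac1{\sqrt d}.
\]
Hence the total variation between the outputs for $z$ and $z'$ is at most
\[
\theta_s(z,z')=\frac{2\sqrt d\,|z-z'|}{s}\ \mathbf 1\{s<|z|\vee|z'|\}.
\]

Run Algorithm~\ref{alg} with the scales $s_j=2^{-j}s_0$, $1\le j\le n$. Let $(Z,Z')$ be optimal for $\W(\nu_u,\nu_v)$. By \eqref{eq:seq} with $\eta=0$ and by \eqref{eq:convex},
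\[
\mathbb P(\tau=j)\le4\sum_{i\le j}\Ex\,\theta_{s_i}(Z,Z')\qquad(j\le n).
\]
On $\{\tau=j\}$ with $2\le j\le n+1$, we have $|Z_u-Z_v|\le4s_{j-1}$. This also holds for $j=1$, unless $|Z_u|\vee|Z_v|>s_0$. That exception contributes at most $4\sum_{w=u,v}\Ex[|Z_w|^2;|Z_w|>s_0]$ to the cost. Letting $s_0\to\infty$ and $s_n\to0$, we obtain
\begin{align*}
\Ex|Z_u-Z_v|^2&\le64\sum_{j\le n}s_{j-1}^2\sum_{i\le j}\Ex\,\theta_{s_i}(Z,Z')+o(1)
\le C\sum_is_i^2\,\Ex\,\theta_{s_i}(Z,Z')+o(1)\\
&\le C\sqrt d\ \Ex\big[|Z-Z'|\,(|Z|\vee|Z'|)\big]+o(1).
\end{align*}
Cauchy--Schwarz and compactness finish the proof.
\end{proof}

\begin{theorem}[Sub-Gaussian Gluing]\label{thm:subgaussian}
Any finite family of centered laws $\mu_v$ satisfying Assumption~\ref{ass:class}, with $d\ge2$, has a joint law such that, for all $u\ne v$,
\[
c_\eps(X_u,X_v)\le\big(6+C\sigma\sqrt{d/\eps}\big)\,\We(\mu_u,\mu_v).
\]
For $d=1$ the same holds with the factor $33$, for arbitrary laws in $\Ps(\R)$.
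\end{theorem}
\begin{proof}
For each $v$, choose $w$ in the family to minimize $\We(\mu_v,\mu_w)$. Take an optimal coupling $(X_v,X')$ of this pair, and let $\nu_v$ be the law of $Z_v=\Ex[X_v\mid X']$. Conditional expectation minimizes squared error, and it does not increase information. Together with Lemma~\ref{lem:mean}, this gives, for every $u$,
\begin{equation}\label{eq:compress}
c_\eps(X_v,Z_v)\le\We(\mu_u,\mu_v),\qquad
\Ex|Z_v|^2\le\frac{2\sigma^2}{\eps}\,\We(\mu_u,\mu_v).
\end{equation}
Couple the $Z_v$ by Lemma~\ref{lem:ball}, and then draw each $X_v$ independently from its conditional law given $Z_v$.

Fix $u\ne v$ and put $W=\We(\mu_u,\mu_v)$. We have $I(X_u;X_v)\le I(X_u;Z_u)$. The triangle inequality and \eqref{eq:compress} therefore give
\[
c_\eps(X_u,X_v)\le6W+3\,\Ex|Z_u-Z_v|^2,\qquad \W(\nu_u,\nu_v)\le3\sqrt W.
\]
By Lemma~\ref{lem:ball}, $\Ex|Z_u-Z_v|^2\le C\sqrt d\cdot3\sqrt W\cdot2\sigma\sqrt{W/\eps}$, which proves the first claim.

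For $d=1$, couple the $Z_v$ by their quantile functions instead. This is optimal for every pair, so $\Ex|Z_u-Z_v|^2\le9W$. The second bound in \eqref{eq:compress} is then not needed.
\end{proof}

\section{Obstructions without Holonomy: Codes and Heavy Tails}

\subsection{The Matching Lower Bound}
The planar cycle of the introduction cannot produce the factor $\sqrt d$. We replace its two atoms by the words of a code. A small rotation in one coordinate can then force an individual to jump in a constant fraction of all coordinates. The following Gilbert--Varshamov statement is proved in Appendix~\ref{app}.

\begin{lemma}[Codes with Two Uniform Blocks]\label{lem:code}
If $k=1$ or $k$ is even, there is a linear code $\mathcal K\subset\mathbb F_2^k$ with $|\mathcal K|\ge2^{k/2}$ and minimum distance at least $k/10$, whose coordinates split into at most two blocks such that a uniform codeword is uniform on each block.
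\end{lemma}

\begin{theorem}[Lower Bound from Codes]\label{thm:lower}
For $d\ge2$ and all $\eps,\sigma,R$, there is a graph with unit weights, identity mechanisms and marginals satisfying Assumption~\ref{ass:class} for which
\[
\frac{\Jn(\bmu)}{\En(\bmu)}\ge\frac1C\min\Big\{\frac{\sigma^2}{\eps},\ \sigma\sqrt{\frac d\eps},\ \frac R{\sqrt\eps}\Big\}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: The sheaf.} Let $k$ be the largest element of $\{1,2,4,6,\dots\}$ not exceeding $\min\{d/2,R^2/\sigma^2\}$. It is at least half of this minimum. Put $a=\sigma/\sqrt2$, and let $L$ be the least even integer with $L\ge\max\{6,a/\sqrt{\eps k}\}$. With $\mathcal K$ from Lemma~\ref{lem:code}, let $\Gamma=(L/2)\mathcal K$, a subgroup of $\mathbb Z_L^k$. Define
\[
F(\theta)=a\big(e^{2\pi i\theta_1/L},\dots,e^{2\pi i\theta_k/L}\big)\in\mathbb C^k\subset\R^d,\qquad\theta\in\mathbb Z_L^k.
\]
The nodes are the cosets $v\in\mathbb Z_L^k/\Gamma$, and $\mu_v$ is uniform on $F(v)$. Join $v$ to $v+e_j$ for each $j\le k$. Since $L\ge6$, this gives $k|\V|$ distinct edges and no loops. Orient the edges acyclically; the orientation does not affect either energy.

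A sample $X\sim\mu_v$ is obtained from a fixed point $F(\theta)$ by multiplying its $j$th coordinate by $(-1)^{c_j}$, with $c$ uniform in $\mathcal K$. So $\mu_v$ is centered and has radius $a\sqrt k\le R$. Also $\langle\xi,X\rangle=\sum_j(-1)^{c_j}b_j$, where $\sum_jb_j^2\le a^2|\xi|^2$. The signs are independent within each block, so Cauchy--Schwarz across the two blocks gives $\Ex e^{\langle\xi,X\rangle}\le e^{a^2|\xi|^2}$. Thus Assumption~\ref{ass:class} holds.

\textbf{Step 2: The local energy.} On an edge, use the coupling $\theta\mapsto\theta+e_j$. It moves each point by at most $2\pi a/L$ and has information $\log|\mathcal K|\le k$. Hence
\[
\frac{\En(\bmu)}{k|\V|}\le\frac{4\pi^2a^2}{L^2}+\eps k\le41\,\eps k .
\]

\textbf{Step 3: The global energy.} Each realization of a joint law selects one representative from every coset. Let $S$ be the set of representatives, so that $|S|=|\V|=L^k/|\mathcal K|$. Call the edge $(\theta,j)$, with $\theta\in S$, \emph{broken} if $\theta+e_j\notin S$. The other endpoint of a broken edge is represented by $\theta+e_j+(L/2)c$ for a nonzero codeword $c$. Each coordinate in the support of $c$ contributes at least $4a^2\cos^2(\pi/L)\ge3a^2$ to the squared distance. A broken edge therefore costs at least $3a^2k/10$.

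To count broken edges, let $\Theta$ be uniform on $S$. Let $N_j$ be the number of points of $S$ on the line $\Theta+\mathbb Z_Le_j$. The chain rule for Shannon entropy gives Han's inequality
\[
\log|S|\ge\sum_jH\big(\Theta_j\mid(\Theta_i)_{i\ne j}\big)=\sum_j\Ex\log N_j .
\]
Consequently,
\[
\log|\mathcal K|\le\sum_j\Ex\log\frac L{N_j}\le L\sum_j\Ex\,\frac{\mathbf 1\{N_j<L\}}{N_j}.
\]
The last expectation equals $1/|S|$ times the number of lines in direction $j$ that meet $S$ without lying in it. Each such line contains a broken edge. So there are at least $|S|\log|\mathcal K|/L\ge k|\V|\log2/(2L)$ broken edges in every realization. Dropping the nonnegative information terms,
\[
\frac{\Jn(\bmu)}{k|\V|}\ge\frac{3a^2k}{10}\cdot\frac{\log2}{2L}\ge\frac{a^2k}{10L}.
\]

\textbf{Step 4: Conclusion.} We have $\Jn/\En\ge a^2/(410\,\eps L)$ and $L\le2\max\{6,a/\sqrt{\eps k}\}$. Hence $\Jn/\En\ge C^{-1}\min\{a^2/\eps,\,a\sqrt{k/\eps}\}$. Finally, $a\sqrt k\asymp\min\{\sigma\sqrt d,R\}$.
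\end{proof}

\subsection{The Tail Threshold}
A rare individual at distance $r$ can cost about $r^2$ to glue, but carries only the logarithm of its inverse probability in information. Gaussian tails are exactly where these two quantities balance.

\begin{theorem}[Necessity of Sub-Gaussian Tails]\label{thm:tails}
Fix $d\ge2$, $\eps>0$ and a Borel function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Consider centered marginals in $\Ps(\R^d)$ with $\int e^{\psi(|x|)}d\mu_v\le2$, and identity mechanisms. A bound $\Jn\le\kappa\,\En$ with finite $\kappa$ holds for all graphs and all such marginals if and only if
\[
\liminf_{r\to\infty}\psi(r)/r^2>0 .
\]
\end{theorem}
\begin{proof}
If the lower limit is positive, then $\psi(r)\ge\alpha r^2-\beta$ for some $\alpha,\beta>0$. The marginals are then uniformly sub-Gaussian \citep[Proposition~2.5.2]{vershynin2018}, and Lemma~\ref{lem:indep} applies.

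Otherwise, take a cycle on nodes $0,\dots,n-1$, with $n\ge3$, unit weights and an acyclic orientation. For $r>0$ put $p=e^{-\psi(r)}$, $z_j=re^{i\pi j/n}\in\mathbb C\subset\R^d$, and
\[
\mu_j=(1-p)\delta_0+\tfrac p2\big(\delta_{z_j}+\delta_{-z_j}\big).
\]
These laws are admissible and have entropy at most $p(2+\psi(r))$. Couple neighbors by rotation through $\pi/n$. This gives
\[
\En(\bmu)\le np\big(\pi^2r^2/n^2+\eps(2+\psi(r))\big).
\]
In any joint law, the event $X_0\ne0$ has probability $p$. On this event there are two cases. If some $X_j$ vanishes, an edge has length $r$. If none vanishes, some edge does not follow the rotation, because $n$ rotations send $X_0$ to $-X_0$. That edge has length $2r\cos(\pi/2n)\ge r$. Thus $\Jn(\bmu)\ge pr^2$, and
\[
\frac{\En(\bmu)}{\Jn(\bmu)}\le\frac{\pi^2}n+n\eps\,\frac{2+\psi(r)}{r^2}.
\]
Let $r\to\infty$ along a sequence with $\psi(r)/r^2\to0$, and then let $n\to\infty$.
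\end{proof}

\section{Conclusion and Future Work}

For sub-Gaussian marginals, the entropic sheaf energy does certify a global counterfactual, up to a factor that does not depend on the graph. We have determined this factor for arbitrary and for flat mechanisms, and shown that the tail assumption cannot be weakened. On bounded state spaces the factor is of order $1+R^2/\eps$ in general and $1+R/\sqrt\eps$ without holonomy, in every dimension $d\ge2$.

\textbf{Future Directions.} Our bounds are worst-case over graphs, and a particular sheaf may glue more cheaply. It would be useful to express its ratio in terms of its own holonomy group. Also, Algorithm~\ref{alg} is an existence construction: it uses exact posteriors, and its selection step may take time exponential in $d$. We do not know whether a polynomial-time sampler with access to the scores of the marginals can attain Theorem~\ref{thm:diffusion}.

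\appendix
\section{Proofs of Auxiliary Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:mean}}
Let $\mu$ be the law of $X$, and let $\nu$ have finite relative entropy with respect to $\mu$ and mean $m_\nu$. The Donsker--Varadhan inequality gives
\[
\langle\xi,m_\nu-m\rangle\le\KL(\nu\|\mu)+\sigma^2|\xi|^2/2.
\]
Taking $\xi=(m_\nu-m)/\sigma^2$ yields $|m_\nu-m|^2\le2\sigma^2\KL(\nu\|\mu)$. Apply this to the conditional law of $X$ given $Z$, and average. \qed

\subsection{Proof of Lemma~\ref{lem:channel}}
Let $Y=TX+B_T$, with $B$ independent of $(X,X')$, and write $\mathcal N_x$ for the law of $Tx+B_T$. Then
\[
I(X;Y)\le I(X;X')+I(X;Y\mid X')\le I+\Ex\,\KL(\mathcal N_X\|\mathcal N_{X'})=I+\tfrac12TD.
\]
The same bound holds for $\mathsf I_\nu(T)$. Next, let an independent fair coin $\chi$ choose $\bar X\in\{X,X'\}$, and put $\bar Y=T\bar X+B_T$. Since $\chi$ is independent of $(X,X')$,
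\[
I(\chi;\bar Y)\le I(\chi;\bar Y\mid X,X')\le\Ex\,\KL\big(\mathcal N_{\bar X}\|\mathcal N_{(X+X')/2}\big)=\tfrac18TD.
\]
Therefore $\mathsf I_{\bar\mu}(T)\le I(\chi;\bar Y)+I(\bar X;\bar Y\mid\chi)\le I+\frac58TD$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}
For $k=1$, take $\mathcal K=\mathbb F_2$. For $k=2h$, take $\mathcal K=\{(w,Uw):w\in\mathbb F_2^h\}$ with $U$ uniform in $GL_h(\mathbb F_2)$. Both halves of a uniform codeword are uniform. A fixed nonzero word belongs to $\mathcal K$ with probability at most $1/(2^h-1)$. The binary entropy of $1/10$ is less than $0.47$ bits, so the number of nonzero words of weight at most $k/10$ is at most $2^{0.47k}-1<2^h-1$. Some choice of $U$ thus avoids all of them. \qed

\begin{thebibliography}{99}\small
\bibitem[Angel and Spinka(2019)]{angel2019} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
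\bibitem[Bobkov and G\"otze(1999)]{bobkov1999} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem[Duncan(1970)]{duncan1970} T.~E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19, 1970.
\bibitem[El Alaoui and Montanari(2022)]{elalaoui2022} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem[Eldan(2013)]{eldan2013} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Guo et~al.(2005)]{guo2005} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Khot and Naor(2006)]{khot2006} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.
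\bibitem[Kleinberg and Tardos(2002)]{kleinberg2002} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 49, 2002.
\bibitem[Lavenant(2019)]{lavenant2019} H.~Lavenant. Harmonic mappings valued in the Wasserstein space. \emph{J. Funct. Anal.}, 277, 2019.
\bibitem[Lavenant(2024)]{lavenant2024} H.~Lavenant. Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260, 2024.
\bibitem[Li and Anantharam(2019)]{li2019} C.~T. Li and V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
\bibitem[Li and El Gamal(2018)]{li2018} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Liu(2026)]{liu2026} J.~Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.
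\bibitem[Naepels et~al.(2026)]{naepels2026} U.~Naepels, P.~Freulon, and V.~M. Panaretos. Graphical modeling from marginal information via optimal transport. arXiv:2610.40070, 2026.
\bibitem[Theis et~al.(2022)]{theis2022} L.~Theis, T.~Salimans, M.~D. Hoffman, and F.~Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vorob'ev(1962)]{vorobev1962} N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7, 1962.
\bibitem[Wu et~al.(2026)]{wu2026} R.~Wu, H.~Xie, and Y.~Li. Cohomological obstructions to global counterfactuals: A sheaf-theoretic foundation for generative causal models. arXiv:2603.17384, 2026.
\end{thebibliography}

\end{document}
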